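# The Cost of Unknown Workers in Limited-information Crowdsourcing Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a Limited-information Crowdsourcing System (LCS), workers of unknown ability quote a price and a task limit, and a task master spends a budget $B$ on $T$ labeling tasks. LCS has been analyzed through the regret in a surrogate knapsack problem, where learning costs $O(\log B)$. We ask what learning costs in the original objective, the classification error. For known abilities, we show that choosing the workers' loads to maximize the error exponent is exactly a bounded knapsack problem, whose values are given by Rényi divergences of order $1/(T+1)$. For unknown abilities, the cost is governed by the total price $W$ of the labor on offer, measured in budgets. The task master performs like an informed one who has about $T+4W$ tasks. The constant lies between $4$ and an explicit $\kappa$, which is $4.04$ for accuracies up to $75\%$, and both ends are sharp. Our policy needs no gold tasks, and the converse holds even with them. In contrast, a policy with sublinear regret has an exponent essentially no better than that of the worst team able to absorb the budget.

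## KEYWORDS

Crowdsourcing Systems; Bounded Knapsack Problem; Multi-Armed Bandits; Error Exponents.

## 1 INTRODUCTION

Crowdsourcing platforms let a task master buy noisy labels from workers about whom little is known. Rangi and Franceschetti [13] introduced LCS, in which every worker announces a cost and a limit on her load, and the task master learns the abilities while assigning the work. Their objective is the classification error. They replace it by a Bounded Knapsack Problem (BKP) over the workers' value contributions, and give an $O(\log B)$ regret bound for the B-KUBE algorithm.

This suggests that learning is almost free. However, the error is exponentially small in $B$, so it can be dominated by events that the regret ignores, such as a good worker who starts badly. We therefore ask: *how much of the error exponent is lost by not knowing the workers, and how does the loss depend on their quotes?*

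The answer is governed by one number. If worker $k$ charges $c_k$ per evaluation and accepts $M_k\le B/c_k$ evaluations, let $W=\sum_k c_kM_k/B$. An informed task master attains error $\exp(-BV/(T+O(1)))$, where $V$ is the value of a knapsack problem. Without knowledge of the abilities, the best guarantee is $\exp(-BV/D^*)$, and we prove

$$T+4(W-2)\;\le\; D^*\;\le\;(1+O(1/T))\,(T+\kappa W).$$

Thus each budget's worth of labor on offer costs about as much as four additional tasks. For large $T$, learning is free precisely when $W=o(T)$. We also find the value contributions that make the reduction to BKP exact, and show that small regret is incompatible with a good error exponent.

Section 2 sets up the model and Section 3 reviews earlier results. Section 4 presents our policy and its guarantee. Section 5 derives the exact value contributions. Section 6 compares the policy with all other policies, and Section 7 concludes.

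## 2 PROBLEM FORMULATION

We use the model of [13] with binary labels. The labels $\theta_1,\dots,\theta_T\in\{\pm1\}$ are independent and uniform. Worker $k\in[K]$ answers correctly with probability $p_k$, independently at each evaluation, including repeated evaluations of a task. Her *ability* is $\mu_k=2p_k-1\in[0,\bar\mu]$, where $\bar\mu\in(0,1)$ is known. A policy adaptively chooses a worker $k_t$ and a task $i_t$, observes the answer $Y_t$, and finally outputs $\hat\theta$. The LCS problem is

$$\min\ \epsilon=\frac1T\sum_i\mathbb P(\hat\theta_i\ne\theta_i)\quad\text{s.t.}\quad\sum_kc_kx_k\le B,\quad x_k\le M_k,$$

where the loads $x_k$ must satisfy the constraints on every run. The surrogate BKP maximizes $\sum_kx_kv_k$ under the same constraints, for given value contributions $v_k$.

We let $B\to\infty$ with $T$ and the costs fixed, and with $M_k=\lfloor w_kB/c_k\rfloor$ for fixed $w_k\in(0,1]$. Write $w(S)=\sum_{k\in S}w_k$ and $W=w([K])$, and assume $W\ge1$. Without task limits, $W=K$.

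Let $\mathrm{kl}(y,\mu)$ be the Kullback–Leibler (KL) divergence between $\pm1$ variables with means $y$ and $\mu$. Define

$$b(\mu)=\log\frac{1+\mu}{1-\mu},\qquad I(\mu)=\mu b(\mu)=\mathrm{kl}(-\mu,\mu),\qquad \bar b=b(\bar\mu),\qquad A=\frac1{1-\bar\mu^2}.$$

The quantity $I(\mu_k)$ is the value contribution of [13] for voting with log-odds weights. The corresponding knapsack value per unit of budget, and the error exponent of a policy, are

$$V(\mu)=\max\Big\{\sum_k\frac{z_kI(\mu_k)}{c_k}:0\le z_k\le w_k,\ \sum_kz_k\le1\Big\},\qquad \mathcal E(\mu)=\liminf_{B\to\infty}\frac{-\log\epsilon}{B}.$$

The *effective number of tasks* $D^*$ is the infimum of all $D>0$ for which a single policy, not knowing $\mu$, satisfies

$$\mathcal E(\mu)\ge V(\mu)/D\qquad\text{for all }\mu\in[0,\bar\mu]^K. \tag{1}$$

Our bounds involve the constant

$$\kappa=\frac{(\bar b+\sinh\bar b)^2}{\bar b\,\sinh\bar b}.$$

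It is approximately $4.001$, $4.04$ and $4.52$ when the largest accuracy is $0.6$, $0.75$ and $0.9$.

We will use $\partial_y\mathrm{kl}=(b(y)-b(\mu))/2$ and $\partial_\mu\mathrm{kl}=(\mu-y)/(1-\mu^2)$, as well as

$$\mathrm{kl}(y,\mu)\ge(y-\mu)^2/2,\qquad 2\mu\le b(\mu)\le2A\mu,\qquad \mathrm{kl}(0,\mu)\ge I(\mu)/4. \tag{2}$$

The last inequality follows from the series $\mathrm{kl}(0,\mu)=\sum_{j\ge1}\mu^{2j}/(2j)$ and $I(\mu)=2\sum_{j\ge1}\mu^{2j}/(2j-1)$. These also give $I(\mu)/\mathrm{kl}(0,\mu)\to4$ as $\mu\to0$.

Finally, let $d(y,\mu)=\mathrm{kl}(y,\mu)$ for $y\le\mu$, and $d(y,\mu)=0$ otherwise. This function is convex in $y$ and nondecreasing in $\mu$.

## 3 RELATED WORK

Tran-Thanh et al. introduced arm-limited, budget-limited bandits and B-KUBE [14]. Like [13], they measure performance by regret. Karger et al. and Khetan and Oh determine the budget needed for a given error up to constant factors [9, 10]. Unlike in LCS, their workers cannot be selected and rehired. Ho et al. assign tasks adaptively after estimating abilities on gold tasks [8]. Gao et al. obtain an exact exponent, the average Chernoff information, for a fixed assignment [6].

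For known abilities, a worker is valued by Chernoff information when the sample size is fixed, and by KL divergence when only its mean is constrained. Li and Liu give a recent general account of this contrast [12]. Theorem 5.2 supplies the exact interpolation for $T$ tasks sharing a hard budget. Its case $T=2$ has the same formula as Berlekamp's zero-rate feedback exponent, and our converse is a probabilistic form of the adversary arguments used for search with lies [2]. For $n$ adaptive noisy queries to $T$ bits, Zhu et al. bound the error of computing their OR below by $\frac14e^{-nI/T}$, and leave exactly matching fixed-length bounds open [15]. We obtain the exact exponent for every fixed $T$.

Criterion (1) is a competitive minimax criterion in the sense of Feder and Merhav [5]. In best-arm identification, Degenne and Goldberger show that the static oracle's exponent cannot be attained uniformly [4, 7]. Komiyama et al. characterize minimax rates by an optimization problem [11]. We borrow the change of measure from these works, and the use of blocks from [11]. In LCS, however, rewards are never observed, the arms are limited, and the goal is to recover the labels.

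Exploration proportional to the budget appears in UCB-E [1]. A conflict between regret and identification was found by Bubeck et al. [3], and Theorem 6.2 is a counterpart for LCS. To our knowledge, the dependence of the error exponent on $T$ and $W$ has not been studied.

## 4 WORKERS' SELECTION

Our policy has a selection phase and a verification phase. It is tuned by a pair $(a,\chi)$ of positive numbers that is *admissible*, meaning

$$\sqrt{I(u)}\le\sqrt{aI(m)}+\sqrt{\chi\,d(m,u)}\qquad\text{for all }m,u\in[0,\bar\mu].$$

Set

$$\gamma=\frac1{10A^2},\quad C=\lceil70A^3\rceil,\quad s=\lceil\sqrt B\rceil,\quad N=\frac B{(T+C)s},\quad D_0=aT+\chi W,$$

$$R_k=\Big\lfloor\frac{w_kN}{c_k}\Big\rfloor,\qquad h_k=\frac{\chi}{D_0}\cdot\frac{w_kN}{c_k}.$$

A *block* consists of $s$ evaluations of one task by one worker, and only its mean is recorded. In a *round*, one worker performs a block on every task, and $C$ further blocks of hers are reserved. If the $T$ means of round $t$ are $y_1,\dots,y_T$, the round's ability estimate is

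$$m_t=\min\Big\{\bar\mu,\ \frac1T\sum_i|y_i|\Big\}.$$

Let $\hat V_k(r)$ be the sum of $I(m_t)$ over the first $r$ rounds of worker $k$. Her index is

$$e_k(r)=\frac{\hat V_k(r)}{c_k(r-h_k)}\ \text{ if }r>h_k,\qquad e_k(r)=\infty\ \text{ otherwise}.$$

This is her estimated efficiency, computed as if her first $h_k$ rounds were free.

> **Algorithm 1** Selection
>
> Start with $r_k=0$ for all $k$. While some worker has $r_k<R_k$:
> 1. Among such workers, take $k$ with the largest $e_k(r_k)$.
> 2. If $c_k+\sum_jc_jr_j>N$, stop.
> 3. Run a round with worker $k$, and increase $r_k$ by one.

Let $\hat V=\sum_tI(m_t)$, summed over all rounds. The *penalty* $\pi_i(l)$ of label $l$ for task $i$ is the sum of $d(ly,m_t)$ over the blocks performed so far on that task. Here $y$ is the mean of the block and $t$ is its round. Let $H_i=\max_l\pi_i(l)$ and $L_i=\min_l\pi_i(l)$. Task $i$ is *open* if

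$$H_i+\gamma\sum_{j\ne i}L_j<\hat V.$$

> **Algorithm 2** Verification
>
> 1. While there are an open task and an unused reserved block, perform that block on that task and update the penalties.
> 2. Output $\hat\theta_i\in\arg\min_l\pi_i(l)$ for every $i$.

All ties are broken by a fixed rule. A round uses at most $(T+C)s$ evaluations, so the budget and the task limits are respected.

The analysis is deterministic until its last step. We show that every run ending in an error has a large divergence from the truth. Part of this divergence comes from underestimating workers, and the rest from supporting a wrong label. We first exhibit admissible pairs.

**Lemma 4.1.** *The pair $(1,\kappa)$ is admissible, and*

$$\lim_{m\uparrow\bar\mu}\frac{\big(\sqrt{I(\bar\mu)}-\sqrt{I(m)}\big)^2}{\mathrm{kl}(m,\bar\mu)}=\kappa. \tag{3}$$

*For $0<\eta<1/2$, the pair $(A/\eta^2,\,4/(1-2\eta))$ is also admissible.*

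*Proof.* Let $F(z)=1/(1-z^2)$ and $b=b(z)$. Since $2zF(z)=\sinh b$, we have $I'(z)=b+\sinh b$, and hence

$$\big((\sqrt I)'(z)\big)^2=\frac{F(z)}2\cdot\frac{(b+\sinh b)^2}{b\sinh b}.$$

The last factor is $2+r+1/r$ with $r=\sinh(b)/b\ge1$. It therefore increases with $z$, and equals $\kappa$ at $\bar\mu$. As $F$ is increasing, for $m<u$ we get

$$\mathrm{kl}(m,u)=\int_m^u(z-m)F(z)\,dz\ge\frac12\Big(\int_m^u\sqrt F\Big)^2\ge\frac{\big(\sqrt{I(u)}-\sqrt{I(m)}\big)^2}{\kappa}.$$

Both inequalities are asymptotically tight as $m\uparrow u=\bar\mu$. The case $m\ge u$ is trivial.

For the second pair, suppose $m\le\eta u$. Convexity and (2) give $d(m,u)\ge d(0,u)-mb(u)/2\ge(1-2\eta)I(u)/4$. If instead $m>\eta u$, then $I(m)\ge2\eta^2u^2\ge\eta^2I(u)/A$. □

Let $\Gamma_k$ be the sum of $d(m_t,\mu_k)$ over all rounds of worker $k$, and let $\Gamma=\sum_k\Gamma_k$. The next lemma says that $\hat V$ can be small only if the underestimation $\Gamma$ is large.

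**Lemma 4.2.** *Let $\rho=aT/D_0$ and $C_0=2\sum_kc_k/w_k$. If $\rho N>C_0$, then on every run*

$$\hat V+T\,\Gamma\ge(\rho N-C_0)\,V(\mu)/a.$$

*Proof.* Let $r_k$ be the final counts, and call $k$ *full* if $r_k=R_k$. Whichever way Algorithm 1 stops, $\sum_kc_kr_k\ge N-\sum_kc_k$. Since $\rho=1-\chi W/D_0$ and $W\ge1$,

$$\sum_kc_k(r_k-1-h_k)\ge\rho N-C_0,\qquad c_k(R_k-1-h_k)\ge w_k(\rho N-C_0). \tag{4}$$

Let $\lambda$ be the smallest index with which any round was started. Set $e_k^*=e_k(R_k-1)$ for full workers, and $e_k^*=\lambda$ for the others. By (4) these numbers are finite, and $e_k^*\ge\lambda$. Put $\Phi=\lambda+\sum_kw_k(e_k^*-\lambda)$.

Each worker's last round was started with index at least $e_k^*$, so $\hat V_k(r_k)\ge e_k^*c_k(r_k-1-h_k)$. This is trivially true when the right side is not positive. Writing $e_k^*=\lambda+(e_k^*-\lambda)$ and using (4),

$$\hat V\ge(\rho N-C_0)\Phi. \tag{5}$$

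For $h_k<r\le r_k$, admissibility and the Minkowski and Cauchy–Schwarz inequalities give

$$\sqrt{rI(\mu_k)}\le\sqrt{(r-h_k)\,ac_ke_k(r)}+\sqrt{\chi\Gamma_k}\le\sqrt{r\big(ac_ke_k(r)+\chi\Gamma_k/h_k\big)}.$$

Every worker has such an $r$ with $e_k(r)\le e_k^*$. For a full worker, take $r=R_k-1$. Any other worker was available when the index $\lambda$ was chosen, so her index at that time was at most $\lambda$. Therefore

$$\frac{I(\mu_k)}{c_k}\le ae_k^*+\frac{D_0\Gamma_k}{w_kN}.$$

Every $z$ that is feasible in the definition of $V$ satisfies $\sum_kz_ke_k^*\le\Phi$. Hence $V(\mu)\le a\Phi+D_0\Gamma/N$. Multiply by $(\rho N-C_0)/a$, and use (5) and $\rho D_0/a=T$. □

Next we show that the reserve suffices, although $C$ does not grow with $T$. Let $\delta=\mathrm{kl}(-1,\bar\mu)$, which bounds the contribution of one block to a penalty.

**Lemma 4.3.** *If $\hat V>T\delta$, no task is open at the end of Algorithm 2.*

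*Proof.* A superscript $0$ denotes values at the start of Algorithm 2, and $L=\sum_iL_i$. The tangent to $d(\cdot,m)$ at $-m$, together with (2), gives

$$d(-y,m)\ge I(m)-b(m)(m-y)\ge I(m)-2\sqrt{A\,I(m)\,d(y,m)}.$$

Apply this with $ly$ in place of $y$, where $l$ attains $L_i^0$. Summing over rounds and using Cauchy–Schwarz,

$$H_i^0\ge\hat V-2\sqrt{A\hat VL_i^0}. \tag{6}$$

Suppose a task is open at the end. Then all reserved blocks were used. A block of round $t$ increases $\sum_i(H_i+L_i)$ by $d(y,m_t)+d(-y,m_t)\ge2d(0,m_t)\ge I(m_t)/2$. The total increase is thus at least $C\hat V/2\ge35A^3\hat V$.

We now bound this increase from above. The task that is still open shows that $L<\hat V/\gamma$ at the end. Let $J$ be the set of tasks that received a reserved block. Each $i\in J$ was open before its last block, and penalties never decrease. So $L_i^0<\hat V$, and at the end $H_i\le\hat V-\gamma(L^0-L_i^0)+\delta$. By (6), the increase of $\sum_iH_i$ is at most

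$$\sum_{i\in J}\Big(3\sqrt{A\hat VL_i^0}-\gamma L^0+\delta\Big)\le3\sqrt{A\hat V|J|L^0}-\gamma|J|L^0+T\delta\le\frac{9A\hat V}{4\gamma}+T\delta.$$

Altogether $35A^3\hat V\le32.5A^3\hat V+T\delta$, which forces $\hat V\le T\delta$. □

The penalties use estimated abilities, so it remains to compare them with the truth. Let $\Lambda$ be the sum of $\mathrm{kl}(\theta_iy,\mu_k)$ over all performed blocks, where $i$, $k$ and $y$ are the task, worker and mean of the block. Put $G=A\sqrt{C+1}$.

**Lemma 4.4.** *On every run and for every task $j$,*

$$\Lambda\ge T\,\Gamma+\frac{\pi_j(\theta_j)+\gamma\sum_{i\ne j}\pi_i(\theta_i)}{1+6G^2/T}.$$

*Proof.* We prove the inequality separately for each round, including its reserved blocks. Multiplying means by the true labels, we may assume all labels are $+1$. Let $m$ be the estimate of the round and $\mu$ the true ability of its worker. Let $P$ and $Q$ be the sums of $\mathrm{kl}(y,\mu)$ over its blocks on task $j$ and on the other tasks, respectively. Define $\hat P$ and $\hat Q$ in the same way with $d(y,m)$.

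*Case $\mu>m$.* Then $m<\bar\mu$, so the $T$ initial means satisfy $\sum_i(m-y_i)\ge0$. Sum over them the identity

$$\mathrm{kl}(y,\mu)=\mathrm{kl}(y,m)+\mathrm{kl}(m,\mu)+(m-y)\big(b(\mu)-b(m)\big)/2.$$

For the reserved blocks use $\mathrm{kl}(y,\mu)\ge d(y,m)$. This gives $P+Q\ge Td(m,\mu)+\hat P+\hat Q$, which suffices.

*Case $\mu\le m$.* Now $d(m,\mu)=0$. By (2) and the formula for $\partial_\mu\mathrm{kl}$, the map $z\mapsto\sqrt{d(y,z)}$ is $A/\sqrt2$-Lipschitz on $[0,\bar\mu]$. Also, $m-\mu\le\frac1T\sum_i|y_i-\mu|\le\sqrt2\,(\sqrt P/T+\sqrt{Q/T})$. So every block satisfies

$$\sqrt{d(y,m)}\le\sqrt{\mathrm{kl}(y,\mu)}+A\big(\sqrt P/T+\sqrt{Q/T}\big).$$

There are at most $C+1$ blocks on task $j$ and at most $T+C$ elsewhere. By the Minkowski and Cauchy–Schwarz inequalities,

$$\hat P\le\Big((1+G/T)\sqrt P+G\sqrt{Q/T}\Big)^2\le(1+5G^2/T)(P+Q/2),$$

$$\hat Q\le A^2(1+C/T)\Big(2\sqrt Q+\sqrt{P/T}\Big)^2\le5A^2(1+C/T)(Q+P/T).$$

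Since $5A^2\gamma=1/2$ and $C+1\le G^2$, we obtain $\hat P+\gamma\hat Q\le(1+6G^2/T)(P+Q)$. □

**Theorem 4.5.** *There is a constant $C_1$, depending only on $\bar\mu$, such that for every admissible pair $(a,\chi)$ the policy satisfies (1) with*

$$D=(1+C_1/T)(aT+\chi W).$$

*Proof.* Consider a run that mislabels some task $j$, so that $\pi_j(\theta_j)=H_j$. If $\hat V>T\delta$, then $j$ is not open by Lemma 4.3, and the numerator in Lemma 4.4 is at least $\hat V$. In all cases it is at least $\hat V-T\delta$. By Lemma 4.2, as $B\to\infty$,

$$s\Lambda\ge\frac{s\,(\hat V+T\Gamma-T\delta)}{1+6G^2/T}\ge\frac{B\,V(\mu)}{D_0(1+C/T)(1+6G^2/T)}-O(\sqrt B).$$

A block has mean $y$ with probability at most $e^{-s\,\mathrm{kl}(\theta_iy,\mu_k)}$. So, given $\theta$, each sequence of block means has probability at most $e^{-s\Lambda}$. There are $O(\sqrt B)$ blocks with $s+1$ possible means each, and hence $e^{o(B)}$ sequences. A union bound completes the proof. □

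## 5 VALUE CONTRIBUTIONS OF WORKERS

We now find what an informed task master can achieve. All our converse bounds come from the following change of measure.

Fix $\mu$ and a policy that makes at most $n$ evaluations. Let $P_\sigma$ be the law of the transcript when $\theta=\sigma$, and let $\sigma^j$ be $\sigma$ with label $j$ flipped. Let $Q_\sigma$ be the law when $Y_t$ has conditional mean $\sigma_{i_t}\nu_t$ instead, where $\nu_t\in(-1,1)$ may depend on the past and on $(i_t,k_t)$. Define

$$U_j=\sum_{t:i_t=j}b(\mu_{k_t})\nu_t,\qquad X=\sum_t\mathrm{kl}(\nu_t,\mu_{k_t})+\min_j(U_j)_+.$$

**Lemma 5.1.** *For every $\sigma$,*

$$\sum_j\int\min(dP_\sigma,dP_{\sigma^j})\ge\exp\big(-\mathbb E_{Q_\sigma}X-\bar b\sqrt n\big). \tag{7}$$

*Consequently $\epsilon\ge\frac1{2T}\exp(-\mathbb EX-\bar b\sqrt n)$, where $\mathbb E$ also averages over a uniform $\sigma$.*

*Proof.* We have $\log(dP_\sigma/dP_{\sigma^j})=\sum_{t:i_t=j}b(\mu_{k_t})\sigma_jY_t=U_j+\xi_j$. Under $Q_\sigma$, each $\xi_j$ is a sum of martingale differences, and $\sum_j\mathbb E\xi_j^2\le\bar b^2n$. Let $J$ minimize $U_j$. The left side of (7) is at least

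$$\mathbb E_{Q_\sigma}\Big[\frac{dP_\sigma}{dQ_\sigma}\,e^{-(U_J+\xi_J)_+}\Big].$$

Jensen's inequality, the chain rule for KL divergence, and $\mathbb E|\xi_J|\le\bar b\sqrt n$ give (7).

The $j$th term in (7) is at most $P_\sigma(\hat\theta_j\ne\sigma_j)+P_{\sigma^j}(\hat\theta_j=\sigma_j)$. Averaging over $\sigma$ and applying Jensen's inequality again gives the second claim. □

For $0<\alpha\le1/2$, $p=(1+\mu)/2$ and $q=1-p$, define

$$v_\alpha(\mu)=-\log\big(p^{1-\alpha}q^\alpha+p^\alpha q^{1-\alpha}\big)=\log\frac{\cosh(b(\mu)/2)}{\cosh((1-2\alpha)b(\mu)/2)}.$$

This is $1-\alpha$ times the Rényi divergence of order $\alpha$ between the worker's answers under the two labels.

**Theorem 5.2.** *Let the abilities be known, and let $\alpha=1/(T+1)$. Fix loads $x_k$, and put $n=\sum_kx_k\ge1$ and $v(x)=\sum_kx_kv_\alpha(\mu_k)$. The least error $\epsilon^*(x)$ among adaptive policies with these loads satisfies*

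$$\frac1{2T}\,e^{-v(x)-\bar b(1+\sqrt n)}\le\epsilon^*(x)\le n\,e^{2\bar b}\,e^{-v(x)}.$$

*If $T\ge2$ and the loads are also chosen online, then $-\log\epsilon$ is at most the optimum of BKP with values $v_{1/T}(\mu_k)$, plus $O(\sqrt B)$.*

*Proof.* **Lower bounds.** Put $\tilde\mu_k=\tanh((1-2\alpha)b(\mu_k)/2)$, and give each evaluation by worker $k$ the *length* $g_k=b(\mu_k)\tilde\mu_k\in[0,\bar b]$. Direct computation gives

$$\mathrm{kl}(\tilde\mu_k,\mu_k)=v_\alpha(\mu_k)-\alpha g_k,\qquad \mathrm{kl}(-\tilde\mu_k,\mu_k)=v_\alpha(\mu_k)-\alpha g_k+g_k.$$

Let $g=\sum_kx_kg_k$. Use $\nu_t=\tilde\mu_{k_t}$ until the partial sums of all the $U_j$ have reached $\alpha g$. If this never happens, then $X\le v(x)$.

Otherwise, let $J$ be the last task to reach $\alpha g$, and let $U\in[\alpha g,\alpha g+\bar b]$ be its partial sum at that time. The remaining evaluations have total length at most $g-T\alpha g=\alpha g$. From then on, use $-\tilde\mu_{k_t}$ on task $J$ and $\tilde\mu_{k_t}$ elsewhere. The reversed evaluations have total length $\ell\le\alpha g\le U$, so

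$$X\le v(x)-\alpha g+\ell+(U-\ell)\le v(x)+\bar b.$$

Lemma 5.1 gives the first lower bound.

For online loads, take $\alpha=1/T$ instead and never reverse. Since $\min_jU_j\le\frac1T\sum_jU_j$, we get $X\le\sum_tv_{1/T}(\mu_{k_t})$. This is at most the optimum of BKP on every run.

**Upper bound.** Call the workers in a fixed order. Let $Z_i(t)$ be the posterior log-odds of task $i$ after $t$ evaluations, and call $|Z_i(t)|$ its margin. Always assign a task of least margin, and output the signs of the $Z_i(n)$.

Let $\zeta_t$ be the running maximum of the least margin. All margins are at most $\zeta_t+\bar b$. By induction, all margins except that of the most recently evaluated task are at least $\zeta_t$. So initially, and whenever the policy switches tasks, all margins lie within $\bar b$ of each other.

Define

$$f_\pm(Z)=\frac{e^{\pm(1-2\alpha)Z/2}}{2\cosh(Z/2)},\qquad f=f_++f_-.$$

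Then $f(0)=1$ and $f(Z)\ge e^{-\alpha|Z|}$. Given the past, a worker with $b=b(\mu_k)$ answers $y$ on a task with log-odds $Z$ with probability $\cosh((Z+by)/2)/(2\cosh(Z/2)\cosh(b/2))$. Hence

$$\mathbb E\big[f_\pm(Z+bY)\mid\text{past}\big]=e^{-v_\alpha(\mu_k)}f_\pm(Z). \tag{8}$$

Let $v^{(\tau)}=\sum_{t\le\tau}v_\alpha(\mu_{k_t})$. Applying (8) to $\prod_if(Z_i)$ gives

$$\mathbb E\,e^{-\alpha\sum_i|Z_i(\tau)|}\le e^{-v^{(\tau)}}. \tag{9}$$

Fix $\tau\in\{0,\dots,n-1\}$, and consider the event that the final uninterrupted stretch on one task $j$ starts with evaluation $\tau+1$. On this event, $\zeta=|Z_j(\tau)|$ satisfies

$$(1-\alpha)\zeta=\alpha T\zeta\ge\alpha\sum_i|Z_i(\tau)|-\bar b. \tag{10}$$

Choose $f_*\in\{f_+,f_-\}$ at time $\tau$ so that $f_*(Z_j(\tau))\le e^{-(1-\alpha)\zeta}$. Task $j$ had the least margin before the last evaluation. So the final posterior error of every task is at most

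$$\frac{e^{\bar b}}{1+e^{|Z_j(n)|}}\le e^{\bar b}f_*(Z_j(n)).$$

Apply (8) backwards from $n$ to $\tau$, and then (10) and (9). The event contributes at most $e^{2\bar b}e^{-v(x)}$ to $\epsilon$. Summing over $\tau$ completes the proof. □

Thus, to exponential order, choosing the loads in LCS is exactly BKP with values $v_{1/(T+1)}$. Choosing them online is worth at most one task. For $T=1$ the value is the Chernoff information. In general, $\partial_\alpha v_\alpha=I$ at $\alpha=0$ and $-b^2\le\partial_\alpha^2v_\alpha\le0$, so (2) gives

$$\alpha(1-A\alpha)I\le v_\alpha\le\alpha I.$$

An informed task master therefore has exponent $V(\mu)/(T+O(1))$, which justifies the name of $D^*$.

With a single worker, the same proof determines the minimax error of computing the OR of $T$ bits from $n$ noisy queries. For fixed $T$ it is $\exp(-nv_{1/(T+1)}+O(\sqrt n))$. For the lower bound, apply (7) to the all-false input. For the upper bound, recover all bits, which fails with probability at most $2^TT\epsilon$ on any input.

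## 6 PERFORMANCE EVALUATION

We now compare the policy of Section 4 with all other policies, and then with those that minimize regret.

Fix a policy and an ability vector $\nu$. Let $z$ be a limit point, as $B\to\infty$, of the expected fractions of the budget paid to the workers under $\nu$. Then $z_k\le w_k$ and $\sum_kz_k\le1$. Apply Lemma 5.1 with $\nu_t=\nu_{k_t}$, and bound $\min_jU_j$ by the average. For every $\mu$, with the same $z$,

$$\mathcal E(\mu)\le\sum_k\frac{z_k}{c_k}\Big(\mathrm{kl}(\nu_k,\mu_k)+\frac{\nu_kb(\mu_k)}T\Big). \tag{11}$$

This remains true if evaluations may also be spent on gold tasks, since these enter only the first sum in $X$. Hence all converse bounds in this section allow gold tasks.

**Theorem 6.1.** *Fix $\bar\mu$.*

1. *For every $T$, and all costs and limits,*
$$T+4(W-2)\le D^*\le(1+C_1/T)(T+\kappa W).$$
2. *If the costs are equal, $W\to\infty$ and $W/T\to0$, then $D^*=T+(\kappa+o(1))W$.*
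3. *If $T\to\infty$ and $W/T\to\infty$, then $D^*=(4+o(1))W$.*

*Proof.* The upper bounds follow from Theorem 4.5 and Lemma 4.1. For parts 1 and 2 use the pair $(1,\kappa)$. For part 3 use the second pair, with $\eta$ arbitrarily small.

For the lower bounds, suppose a policy satisfies (1). Choose a set $S$ of workers with $1\le w(S)<2$, and let $W'=W-w(S)>W-2$. For a given $\nu$, write $y=\sum_{k\notin S}z_k$.

*Parts 1 and 3.* For small $\lambda>0$, let $I(\nu_k)=\lambda c_k$ on $S$ and $\nu_k=0$ elsewhere. Then $V(\nu)=\lambda$, and (11) with $\mu=\nu$ gives $y\le1-T/D$.

Now raise the ability of a single worker $k\notin S$ to $u$. By (1) and (11),

$$\frac{w_kI(u)}{c_kD}\le\frac\lambda T+\frac{z_k\,\mathrm{kl}(0,u)}{c_k}.$$

Multiply by $c_k$, sum over $k\notin S$, and let $\lambda\to0$. This yields $W'I(u)\le(D-T)\,\mathrm{kl}(0,u)$. Letting $u\to0$ gives $D\ge T+4W'$.

*Part 2.* Normalize the costs to $1$ and fix $0<m<\bar\mu$. Put $I_0=I(m)$, $I_2=I(\bar\mu)$ and $I_1=\sqrt{I_0I_2}$. Let $I(\nu_k)=I_1$ on $S$ and $\nu_k=m$ elsewhere. Then $V(\nu)=I_1$, and (11) with $\mu=\nu$ shows that

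$$\Delta:=\frac{I_1-y(I_1-I_0)}T-\frac{I_1}D\ge0.$$

Partition the workers outside $S$ into at most $3W$ groups of weight $w(\cdot)\le1$. This can be done by repeatedly merging two groups of weight at most $1/2$. Raising the abilities of one group $S'$ to $\bar\mu$ makes $V\ge I_1+w(S')(I_2-I_1)$. With $\beta=\mathrm{kl}(m,\bar\mu)+\bar b/T$, (1) and (11) give

$$\frac{w(S')(I_2-I_1)}D\le\Delta+\beta\sum_{k\in S'}z_k.$$

Sum over the groups. Once $3W/T\le\mathrm{kl}(m,\bar\mu)/(I_1-I_0)$, we obtain

$$\frac{W'(I_2-I_1)}D\le3W\Delta+\beta y\le\frac{\beta\,\big(T\Delta+y(I_1-I_0)\big)}{I_1-I_0}=\frac{\beta I_1(1-T/D)}{I_1-I_0}.$$

Therefore

$$D-T\ge W'\,\frac{(I_2-I_1)(I_1-I_0)}{\beta I_1}=W'\,\frac{(\sqrt{I_2}-\sqrt{I_0})^2}{\mathrm{kl}(m,\bar\mu)+\bar b/T}.$$

Take the stated limit, and then let $m\uparrow\bar\mu$ using (3). □

For large $T$, the fraction of the informed exponent that can be guaranteed thus lies between $T/(T+\kappa W)$ and $T/(T+4W)$, up to a factor $1+O(1/T)$.

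The constant $4$ has a simple source. For a weak worker, imitating a spammer costs a quarter of the divergence needed to imitate the opposite label. Before dismissing her, the task master must therefore buy about four times the evaluations that she would have given to one task. Since $\kappa\to\infty$ as $\bar\mu\to1$, part 2 also shows that the dependence on $\bar\mu$ cannot be removed.

A policy with small regret cannot afford this exploration. Let $\mu^S$ agree with $\mu$ on $S$ and vanish elsewhere.

**Theorem 6.2.** *Let the value contribution be any function of the ability that is zero at $0$ and positive elsewhere. Suppose a policy has expected regret $o(B)$ in the resulting BKP for every ability vector. Then, for every $\mu$ and every set $S$ of workers of positive ability with $w(S)\ge1$,*

$$\mathcal E(\mu)\le V(\mu^S)/T.$$

*Proof.* Take $\nu=\mu^S$. Since the regret is $o(B)$, the limit point $z$ is optimal for the linear relaxation of BKP under $\nu$. It follows that $z_k=0$ outside $S$, since otherwise some budget could be moved to an unsaturated worker in $S$. The divergence terms in (11) then vanish, and the remaining sum is at most $V(\mu^S)/T$. □

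In particular, without task limits and with all abilities positive,

$$\mathcal E(\mu)\le\min_k\frac{I(\mu_k)}{c_kT}.$$

So any policy with the regret guarantee that [13] states for B-KUBE is limited by the least efficient worker. The policy of Section 4 attains $\max_kI(\mu_k)/c_k$ divided by $(1+C_1/T)(T+\kappa K)$.

## 7 CONCLUSION

We analyzed LCS under its own objective. With known abilities, the choice of loads is a bounded knapsack problem with Rényi values whose order is set by the number of tasks. With unknown abilities, each budget's worth of labor on offer acts like about four additional tasks, with or without a gold set.

The results assume binary labels and, as in [13], independent answers to repeated evaluations. Our ability estimate relies on this independence. The guarantee for unknown abilities is asymptotic in $B$, and the constant $C_1$ is large and not optimized. We have not determined the exact value of $D^*-T$ for bounded $W$, or the exact constant between $4$ and $\kappa$ when $W$ and $T$ are comparable.
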